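# Local Likelihood Estimation of Volatility Functions when the Error Density May Jump

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the volatility at a point in a stationary, strongly mixing non-parametric autoregression with known error density and volatility bounded away from zero. The usual smoothness conditions on the density are replaced by bounded variation and a tail condition. We modify the local likelihood equation, prove asymptotic normality and identify the efficient variance. If the density has a jump, this variance is attained under any prescribed modulus of continuity of the mean. If it has at least two jumps, and the mean and volatility have Hölder exponents $\alpha$ and $\beta$, the minimax rate is
$$n^{-\frac{\beta(2a+1)}{(2\beta+1)(a+1)}},\qquad a=\min(\alpha,\beta),$$
without logarithmic factors. Asymptotic normality then holds at rates arbitrarily close to this one. In particular, a mean rougher than the volatility slows the rate even when such a density is symmetric.

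KEY WORDS: Non-parametric, volatility, local likelihood, discontinuous density, minimax rate

## 1 Introduction

A conditional variance is commonly estimated by smoothing squared residuals, as in Fan and Yao (1998). Avramidis (2002) showed that a known error density $f$ can be used to reduce the asymptotic variance. For positive, three times differentiable $f$, he proved asymptotic normality of the local linear likelihood estimator, whose best rate is $n^{-2/5}$. He also showed that an unknown smooth mean costs nothing when $f$ is symmetric. Jin, Su and Xiao (2015) match the local likelihood estimator when $f$ is smooth but unknown.

A second line of work concerns rough means. Let the mean and the volatility have Hölder exponents $\alpha$ and $\beta$. For independent data and errors with bounded fourth moment, Wang *et al.* (2008) and Shen *et al.* (2020) prove that the minimax rate is $n^{-\beta/(2\beta+1)}$ if $\alpha\ge\beta/(4\beta+2)$, and is slower otherwise.

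Neither line determines what can be achieved with exponential, uniform, truncated or other discontinuous errors. Here $f$ is known and of bounded variation. Under conditions C1–C4 of the Appendix, and continuity of the marginal density for the limit laws, we obtain three results.

1. The limit theorems of Avramidis (2002) for the volatility extend to every such density, with an efficient variance. If $f$ is continuous, we need $\alpha>\beta/2$. If $f$ has a jump, any known modulus of continuity for the mean is enough.
2. If $f$ has at least two jumps, there is an asymptotically normal estimator converging faster than $n^{-\beta/(2\beta+1)}$, for every $\alpha>0$.
3. We find the minimax rate for all $\alpha$ and $\beta$ in two cases: at least two jumps, under a further tail condition, and one jump with finite information.

Jumps are known to speed up estimation. For parametric models see Ibragimov and Has'minskii (1981) and Chernozhukov and Hong (2004). Our variance for one jump is the one that this parametric theory suggests. The rate $n^{-\beta/(\beta+1)}$ for a single jump curve is also known for independent data; see Korostelev and Tsybakov (1993), Chichignoud (2012) and Jirak, Meister and Reiß (2014).

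The closest work is Reiß and Selk (2017), who estimate integrals of an $\alpha$-smooth support boundary at the rate $n^{-(\alpha+1/2)/(\alpha+1)}$. Applied to both edges of a uniform error, their result suggests our exponent. It does not cover jumps inside the support. Their lower bound does not transfer either, because our two curves are tied together by their smooth difference.

Two arguments fill these gaps. The first uses a jump of $f$ to make the score exactly unbiased under all small errors in the mean. This is a local, exact counterpart of the finite-order orthogonal scores of Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). The second reduces the lower bound to the area of a random polygon.

The density and the smoothness indices are known throughout. We do not determine the minimax rate for densities with infinite information and fewer than two jumps.

Section 2 defines the estimator. Sections 3 and 4 treat the known and the unknown mean, and Section 5 gives examples. Conditions and proofs are in the Appendix.

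## 2 The model and the local likelihood equation

We observe $Y_0,\dots,Y_n$ from
$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad X_t=Y_{t-1},\tag{1}$$
and estimate $s=\log\sigma$ at a fixed point $y$. Fix a degree $d\ge\lceil\beta\rceil-1$ and a kernel $K$. Put
$$W=[y-h,y+h],\qquad U_t=(X_t-y)/h,\qquad Z(u)=(1,u,\dots,u^d)^T,$$
and write $K_t=K(U_t)$, $Z_t=Z(U_t)$. With $p$ the marginal density of $Y_t$, let
$$S=\int KZZ^T,\qquad S^*=\int K^2ZZ^T,\qquad \Omega=\frac{S^{-1}S^*S^{-1}}{p(y)}.$$
We centre our estimators at
$$\theta_h=S^{-1}\int K(u)Z(u)s(y+hu)\,du.$$
Its first coordinate $\theta_{h,0}$ is $s(y)$ plus the usual smoothing bias, which is $O(h^\beta)$.

**Information.** Following the variational definition of Huber (1964), put
$$I(c)=\sup_\phi\frac{\{E(\varepsilon-c)\phi'(\varepsilon)\}^2}{\operatorname{Var}\phi(\varepsilon)},\qquad I^*=\sup_{\phi:\,E\phi'(\varepsilon)=0}\frac{\{E\varepsilon\phi'(\varepsilon)\}^2}{\operatorname{Var}\phi(\varepsilon)},$$
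where $\phi\in C_c^\infty(\mathbb R)$ and $0/0=0$. Thus $I(c)$ is the Fisher information for dilations about $c$. Let $Df$ be the distributional derivative of $f$, and define the finite measure
$$\mu_c=-D\{(z-c)f\}=-f\,dz-(z-c)Df.$$
At a jump $z_j$ write $J_j=f(z_j+)-f(z_j-)$ and $\bar f_j=\{f(z_j+)+f(z_j-)\}/2$.

**Lemma 1** *Under C1, $I(c)$ is finite if and only if $\mu_c=gf\,dz$ for some $g\in L^2(f)$, and then $I(c)=Eg^2(\varepsilon)$. Moreover $I^*=\min_cI(c)\in(0,\infty]$. If $f$ has exactly one jump $z_1$, then $I^*=I(z_1)$. If it has two or more, then $I^*=\infty$.*

**The equation.** Let $A=A_n\to\infty$ with $A\le\log n$, and put $n_0=\lfloor nA^{-1/3}\rfloor$. The first $2n_0$ observations provide pilot estimates $\hat m$ and $\tilde\theta$. Consider
$$\Gamma(\theta)=\frac1{nh}\sum_{t>2n_0}K_tZ_t\,\psi\Big(\frac{Y_t-\hat m(X_t)}{\exp(\theta^TZ_t)}\Big)=0.\tag{2}$$
The ordinary local likelihood equation has $\psi(z)=-1-zf'(z)/f(z)$. Our $\psi$ depends on a width $b$, and we take
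$$h\asymp(b/n)^{1/(2\beta+1)}.$$
The estimator $\hat\theta$ is the root of (2) in the ball $|\theta-\tilde\theta|\le bA^{-1/4}$ if there is exactly one, and is $\tilde\theta$ otherwise. Undefined quantities, such as averages over empty sets, are given a fixed value.

**The score.** We start from a function $\phi$, chosen in one of two ways.

*Regular tuning.* Here $b=1$. Choose $\phi_j\in C_c^\infty$ with $E\varepsilon\phi_j'(\varepsilon)=1$ and the following property:

- if $m$ is known, $\operatorname{Var}\phi_j(\varepsilon)\to1/I(0)$;
- if $m$ is unknown, $E\phi_j'(\varepsilon)=0$ and $\operatorname{Var}\phi_j(\varepsilon)\to1/I^*$.

Take $\phi=\phi_{j(n)}$, where $j(n)\to\infty$ slowly enough. The choice of $j(n)$ does not depend on $m$ or $\sigma$. Given a modulus of continuity $\omega$ for $m$, put $\eta=\max\{\omega(h)^{1/2},1/\log n\}$. For a known or Hölder mean put $\eta=1/\log n$. In either case take $A=1/\eta$.

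*Jump tuning.* Let $a=\min(\alpha,\beta)$, with $a=\beta$ if $m$ is known. Put
$$\delta=n^{-a/(a+1)},\qquad b=A\delta,\qquad \eta=1/\log n.$$
For a jump $z_2$, take $\phi(z)=k\{(z-z_2)/b\}/J_2$, where $k\in C_c^\infty(-1,1)$ is even and $k(0)=1$.

In both tunings $\psi=\psi_0-E\psi_0(\varepsilon)$. If $m$ is known or $f$ is continuous, then $\psi_0=\phi$. Otherwise we choose a jump $z_1$, different from $z_2$ in the jump tuning, and put
$$\psi_0(z)=\phi(z)+\chi(z-z_1),$$
where $\chi$ solves
$$\chi(x)=\frac{\zeta(x/\eta)}{J_1}\Big\{E\phi'(\varepsilon+x)-\int\chi(x+u)\,\nu_1(du)\Big\}.\tag{3}$$
Here $\zeta\in C_c^\infty(-2,2)$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. The measure $\nu_j$ is $Df$ shifted by $-z_j$ and restricted to $0<|u|\le3\eta$. Lemma 3 shows that (3) has a solution for large $n$, and that
$$E\psi(\varepsilon+x)=0\qquad\text{for all }|x|\le\eta.\tag{4}$$

**The pilots.** If $m$ is known, subtract it from the responses and put $\tilde m=\hat m=0$. Otherwise let $\tilde m$ be the average of $Y_t$ over $t\le n_0$ with $X_t\in W$. In both cases let $\tilde\sigma$ be the average of $|Y_t-\tilde m|/E|\varepsilon|$ over these times.

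In the regular tuning, $\tilde\theta=(\log\tilde\sigma,0,\dots,0)^T$. For unknown $m$ we take $\hat m=\tilde m$ if $f$ has a jump. If $f$ is continuous, $\hat m$ is the least squares polynomial of degree $d$ fitted to the same observations.

In the jump tuning we estimate the curves $c_j=m+z_j\sigma$. Divide $W$ into equal cells with length of order $w=n^{-1/(a+1)}$. Let $b_l=2^lA^{2/3}\delta$, and let $l_0$ be the largest $l$ with $b_l\le(\log n)^{-2}$. Start from $\hat c_j=\tilde m+z_j\tilde\sigma$. For $l=l_0,\dots,1$, take the next $n_l=\lfloor n_0/(2l^2)\rfloor$ observations. On each cell, add to $\hat c_j$ the least squares polynomial of degree $d$ fitted to
$$T_t=J_j^{-1}\big[2b_l\bar f_j-\tilde\sigma\,1\{|Y_t-\hat c_j(X_t)|\le b_l\}\big].\tag{5}$$

For unknown $m$, let $\hat m$ be $(z_2\hat c_1-z_1\hat c_2)/(z_2-z_1)$, truncated to the interval $\tilde m\pm(\log n)^{-2}$. Let $\tilde\theta^TZ(u)$ interpolate $\log\{(\hat c_2-\hat c_1)(y+hu)/(z_2-z_1)\}$ at $d+1$ fixed points of $[-1,1]$. For known $m$, interpolate $\log\{\hat c_2(y+hu)/z_2\}$ instead.

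## 3 Asymptotic properties when the mean function is known

**Theorem 1** *Suppose that C1–C4 hold, that $p$ is continuous at $y$, and that $m$ is known.*

*(a) With the regular tuning,*
$$\sqrt{nh}\,(\hat\theta-\theta_h)\xrightarrow{D}N\big(0,\Omega/I(0)\big),$$
*where $1/\infty=0$.*

*(b) If $f$ has a jump at $z_2\ne0$, then with the jump tuning,*
$$\sqrt{nh/b}\,(\hat\theta-\theta_h)\xrightarrow{D}N\Big(0,\ \frac{\bar f_2\int k^2}{z_2^2J_2^2}\,\Omega\Big).$$

For smooth $f$ we have $I(0)=\int(1+zf'/f)^2f$, and (a) gives the variance in Theorem 1 of Avramidis (2002). In (b) the error is of order $A^{\beta/(2\beta+1)}n^{-\beta/(\beta+1)}$, where $A$ may diverge as slowly as we wish. These results are the benchmark for the next section.

## 4 Asymptotic properties when the mean function is unknown

The Hölder ball $H(\alpha,L)$ is defined in the Appendix.

**Theorem 2** *Suppose that C1–C4 hold and that $p$ is continuous at $y$. Assume one of the following:*

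*(i) $f$ has a jump, and $|m(x)-m(y)|\le L\omega(|x-y|)$ for $|x-y|\le1/L$, where $\omega$ is known and non-decreasing with $\omega(0+)=0$;*

*(ii) $f$ is continuous, and $m\in H(\alpha,L)$ with $\alpha>\beta/2$.*

*Then, with the regular tuning,*
$$\sqrt{nh}\,(\hat\theta-\theta_h)\xrightarrow{D}N(0,\Omega/I^*).$$

*If $I^*=I(c)<\infty$, the estimator is efficient in the following sense. For $v\in C_c^\infty(-1,1)$, obtain $P_{n,v}$ by adding $(nh)^{-1/2}v\{(\cdot-y)/h\}$ to $s$, keeping $m+c\sigma$ and the law of $Y_0$ fixed. Let $G\sim N(0,\Omega_{00}/I^*)$. Under every $P_{n,v}$ we have $\sqrt{nh}\{\hat\theta_0-\theta_{h,0}(v)\}\xrightarrow{D}G$. For all estimators $\hat s_n$ and all $M>0$,*
$$\sup_{F\ \mathrm{finite}}\ \liminf_n\ \max_{v\in F}E_{n,v}\min\big[M,\,nh\{\hat s_n-\theta_{h,0}(v)\}^2\big]\ge E\min(M,G^2).$$

For smooth $f$, minimising $I(c)=\int\{1+(z-c)f'/f\}^2f$ recovers the volatility block in Theorem 2 of Avramidis (2002). With one jump, $c$ must be the position of the jump. With two jumps the limit is degenerate, and a faster rate is available.

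**Theorem 3** *Suppose that C1–C4 hold, that $p$ is continuous at $y$, and that $m\in H(\alpha,L)$ for some $\alpha>0$. Let $f$ have jumps at $z_1\neq z_2$. Then, with the jump tuning,*
$$\sqrt{nh/b}\,(\hat\theta-\theta_h)\xrightarrow{D}N(0,\tau^2\Omega),\qquad \tau^2=\frac{\int k^2}{(z_2-z_1)^2}\Big(\frac{\bar f_1}{J_1^2}+\frac{\bar f_2}{J_2^2}\Big).$$

The jumps may lie inside the support, and $f$ may have infinitely many others. Taylor's formula and the delta method give the result for the variance function.

**Corollary 1** *Let $d=1$ and $\beta=2$, let $s$ be twice continuously differentiable near $y$, and put $\hat\sigma^2(y)=\exp(2\hat\theta_0)$. Under the conditions of Theorem 3,*
$$\sqrt{nh/b}\,\Big\{\hat\sigma^2(y)-\sigma^2(y)-h^2\sigma^2(y)s''(y)\int u^2K\Big\}\xrightarrow{D}N\Big(0,\frac{4\tau^2\sigma^4(y)\int K^2}{p(y)}\Big).$$
*Under the conditions of Theorem 2, the same holds with $b=1$ and $\tau^2=1/I^*$.*

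We turn to optimal rates. For fixed $f$, let $\mathcal P$ be the class of models (1) satisfying C3, C4 and $m\in H(\alpha,L)$. We call $\rho_n$ the *minimax rate* if
$$\inf_{\hat\sigma}\sup_{\mathcal P}P\{|\hat\sigma-\sigma(y)|>C_n\rho_n\}$$
tends to zero whenever $C_n\to\infty$, and stays bounded away from zero when $C_n$ is a small enough positive constant.

**Theorem 4** *Suppose that C1 holds, let $\alpha,\beta>0$, and let $L$ be sufficiently large.*

*(a) If $f$ has at least two jumps and $\int|z|^3|Df|(dz)<\infty$, the minimax rate is*
$$\rho_n=n^{-\frac{\beta(2a+1)}{(2\beta+1)(a+1)}},\qquad a=\min(\alpha,\beta).$$
*The lower bound holds under this tail condition whether or not $f$ has jumps.*

*(b) Let $f$ have exactly one jump $z_1$, with $I(z_1)<\infty$. If $\alpha\le\beta$ or $z_1=0$, the minimax rate is $n^{-\beta/(2\beta+1)}$. Otherwise it is*
$$\max\{n^{-\beta/(\beta+1)},\,n^{-\alpha/(2\alpha+1)}\}.$$

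*(c) If $f$ has a jump away from $0$ and estimators may depend on $m$, the minimax rate is $n^{-\beta/(\beta+1)}$.*

Comparing these rates, and the variances in Theorems 1 and 2, settles adaptiveness to the mean in these cases.

**Proposition 1** *In case (a), the known-mean rate is attainable if and only if $\alpha\ge\beta$. In case (b) with $z_1\ne0$, it is attainable if and only if $\beta<1$ and $\alpha\ge\beta/(1-\beta)$. In case (b) with $z_1=0$, the known-mean variance is attained under the conditions of Theorem 2(i).*

A discontinuous symmetric density has at least two jumps. For such errors symmetry no longer guarantees adaptiveness, even in rate.

## 5 Examples

Both examples are exact calculations.

**Example 1.** Let $f(z)=e^{-(z+1)}$ for $z>-1$. The only jump is at $-1$. The function $g$ of Lemma 1 is $g(z)=z$, so $I^*=1$. In units of $\sigma^4(y)\int K^2/p(y)$, Corollary 1 gives the variance $4$. The estimator of Fan and Yao (1998) has variance $E\varepsilon^4-1=8$. The variance is therefore halved, and any Hölder mean is allowed.

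**Example 2.** Let $f$ be a standardised uniform or two-sided truncated normal density, and let $\beta=2$. Table 1 gives the exponent $r$ in the minimax rate $n^{-r}$.

| | $\alpha=1/10$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha\ge2$ |
|---|---|---|---|---|
| Bounded fourth moment only, independent data (Shen *et al.*, 2020) | $4/15$ | $2/5$ | $2/5$ | $2/5$ |
| Known density with two jumps (Theorem 4) | $24/55$ | $8/15$ | $3/5$ | $2/3$ |

Table 1: Exponents of the minimax rate for $\beta=2$

## Appendix

### Regularity conditions

Let $\mathcal U=[y-1/L,y+1/L]$. A function belongs to $H(\beta,L)$ if, on $\mathcal U$, its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and the last of them is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**C1** The $\varepsilon_t$ are i.i.d. and independent of the past, with mean $0$ and variance $1$. Their density $f$ has bounded variation, and $\int|z|\,|Df|(dz)<\infty$.

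**C2** $K$ is a continuous symmetric density vanishing outside $[-1,1]$.

**C3** $\{Y_t\}$ is strictly stationary, and its strong mixing coefficient at lag $j$ is at most $Lj^{-2}$. Also $\sigma\ge1/L$ on $\mathbb R$, and $p\ge1/L$ on $\mathcal U$.

**C4** $s\in H(\beta,L)$.

**Remarks.** By the Cauchy–Schwarz inequality, C1 holds for every standardised density with finite Fisher information for location. The mixing condition is weaker than that of Avramidis (2002), while the lower bound on $\sigma$ is additional. The tail condition in Theorem 4(a) follows from C1 if $f$ is monotone in each tail.

We write $C$ for a generic constant and $\|\cdot\|_1$ for the Lebesgue $L^1$ norm. In Lemmas 2–5 all bounds, including $O_P$ and $o_P$ terms, are uniform over models with the same $L$. These lemmas do not use continuity of $p$. In the regular tuning they refer to a fixed $\phi=\phi_j$.

### Proof of Lemma 1

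Integration by parts gives $E(\varepsilon-c)\phi'(\varepsilon)=\int\phi\,d\mu_c$, and $\mu_c$ has total mass zero. The first claim is therefore the Riesz representation theorem. Clearly $I^*\le I(c)$ for every $c$.

Suppose that $I^*<\infty$. The same theorem gives a centred $g$ with $Eg^2=I^*$ such that $\int\phi\,d\mu_0=E\phi g$ whenever $\int\phi\,Df=0$. Hence $\mu_0-gf\,dz$ is a multiple of $Df$. This means that $\mu_c=gf\,dz$ for some $c$, so $I(c)=I^*$.

If $I^*=0$, then $(z-c)f$ would be constant, which is impossible. Finally, $\mu_c$ has an atom at every jump other than $c$, which proves the last two claims. ∎

### Proofs of Theorems 1–3

We first prove four lemmas.

**Lemma 2** *Let $B$ be an interval and $|G|\le1_B$. A sum of $G(X_t)$ over $N$ consecutive times has variance at most $CN|B|$.*

*Proof.* Given the past, $Y_t$ has a density bounded by $L\sup f$. The variance of each term is thus at most $C|B|$. The covariance at lag $j\geq1$ is at most $C\min(|B|^2,j^{-2})$ in absolute value, and these bounds sum to $O(|B|)$. ∎

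For $B\subset\mathcal U$, consider the Gram matrix of the monomials of degree at most $d$, rescaled to $B$, over $N$ consecutive times. By Lemma 2, its eigenvalues are of exact order $N|B|$, except with probability $C/(N|B|)$. On that event the least squares fit is a bounded operator in the supremum norm.

Sums of $\varepsilon_t$ and of $|\varepsilon_t|-E|\varepsilon|$ with predictable weights are martingales. It follows that
$$\sup_W\big(|\tilde m-m|+|\tilde\sigma-\sigma|\big)=O_P\Big\{\sup_W|m-m(y)|+h^{\beta\wedge1}+(n_0h)^{-1/2}\Big\}.\tag{6}$$
Likewise, the least squares pilot in Theorem 2(ii) satisfies
$$\sup_W|\hat m-m|=O_P\{h^{\alpha\wedge\beta}+(n_0h)^{-1/2}\}.\tag{7}$$

**Lemma 3** *For large $n$, equation (3) has a solution, and (4) holds whenever $\chi$ is used. In every case $\psi_0$ is continuously differentiable, is supported in a fixed compact set, and satisfies*
$$\|\psi_0^{(i)}\|_1\le Cb^{1-i},\qquad i=0,1,2.\tag{8}$$
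*Put $\gamma_n=E\varepsilon\psi'(\varepsilon)$. Then:*

- *in the regular tuning, $\gamma_n\to1$ and $\psi\to\phi-E\phi(\varepsilon)$ uniformly;*
- *in Theorem 1(b), $\gamma_n\to-z_2$ and $b^{-1}E\psi^2(\varepsilon)\to\bar f_2J_2^{-2}\int k^2$;*
- *in Theorem 3, $\gamma_n\to z_1-z_2$ and $b^{-1}E\psi^2(\varepsilon)\to(\bar f_1J_1^{-2}+\bar f_2J_2^{-2})\int k^2$.*

*Proof.* For $0<e\le\eta$, give the Sobolev space $W^{2,1}(\mathbb R)$ the norm
$$\|\chi\|_{(e)}=\sum_{i=0}^2e^{i-1}\|\chi^{(i)}\|_1.$$
Multiplication by $\zeta(\cdot/\eta)$ has norm at most $C$. The operator $\chi\mapsto\int\chi(\cdot+u)\nu_j(du)$ has norm at most $|\nu_j|(\mathbb R)$. This tends to zero, because the punctured neighbourhoods of $z_j$ shrink to the empty set. The Neumann series therefore solves (3), and
$$\|\chi-\chi_0\|_{(e)}=o(\|\chi_0\|_{(e)}),\qquad \chi_0(x)=J_1^{-1}\zeta(x/\eta)E\phi'(\varepsilon+x).$$

The solution vanishes outside $[-2\eta,2\eta]$. For $|x|\le\eta$, integration by parts and (3) give
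$$\frac{d}{dx}E\chi(\varepsilon-z_1+x)=-J_1\chi(x)-\int\chi(x+u)\nu_1(du)=-E\phi'(\varepsilon+x).$$
This proves (4).

In the regular tuning, $x\mapsto E\phi'(\varepsilon+x)$ is smooth and vanishes at $0$. Hence $\|\chi\|_{(\eta)}=O(\eta)$. Since $\sup|\chi|\le\|\chi'\|_1=O(\eta)$, the claims follow.

In the jump tuning, $b\le\eta$ for large $n$. For $|x|\le2\eta$,
$$E\phi'(\varepsilon+x)=-k(x/b)-J_2^{-1}\int k\{(x+u)/b\}\,\nu_2(du).$$
Consequently, in Theorem 3,
$$\psi_0(z)=\frac{k\{(z-z_2)/b\}}{J_2}-\frac{k\{(z-z_1)/b\}}{J_1}+R(z),\qquad\|R\|_{(b)}\to0.$$
In Theorem 1(b) only the first term is present. This gives (8), and also $E\psi_0(\varepsilon)=O(b)$, $ER^2(\varepsilon)=o(b)$ and $E\varepsilon R'(\varepsilon)\to0$. The stated limits follow from
$$b^{-1}E\,\varepsilon k'\{(\varepsilon-z_j)/b\}\to-z_jJ_j,\qquad b^{-1}E\,k^2\{(\varepsilon-z_j)/b\}\to\bar f_j\int k^2.\qquad∎$$

**Lemma 4** *In the jump tuning, uniformly over the cells $B$,*
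$$P\Big(\sup_B|\hat c_j-c_j|>A^{2/3}\delta\Big)\to0.$$

*Proof.* With probability tending to one, the left side of (6) is at most $(\log n)^{-3}$. We work on this event, which is determined by the first $n_0$ observations. The starting error is then at most $b_{l_0}$.

Suppose that $e=c_j-\hat c_j$ satisfies $\sup_B|e|\le b_l$ before stage $l$. Note that $Y_t=c_j(X_t)+\sigma(X_t)(\varepsilon_t-z_j)$. For $X_t=x\in B$, the indicator in (5) therefore has conditional mean
$$\frac{\{b_l+e(x)\}f(z_j-)+\{b_l-e(x)\}f(z_j+)+o(b_l)}{\sigma(x)},$$
uniformly in $l$ and $x$. So $T_t$ has conditional mean $e(x)+o(b_l)$ and conditional variance at most $Cb_l$.

On $B$, the current $\hat c_j$ is a polynomial, and $c_j$ is within $Cw^a=C\delta=o(b_l)$ of a polynomial of degree $d$. When the Gram matrix is of exact order $n_lw$, the updated error is thus $o(b_l)$ plus the least squares fit to the centred $T_t$. The martingale sums in that fit have second moment at most $Cn_lwb_l$.

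By Lemma 2 and Chebyshev's inequality, the probability that stage $l$ is the first to end with an error above $b_{l-1}$ is at most $C/(n_lwb_l)$. Since $nw\delta=1$, these probabilities sum to at most
$$CA^{-1/3}\sum_{l\ge1}l^22^{-l}\to0.\qquad∎$$

For the next lemma put $\varrho=\{b/(nh)\}^{1/2}\asymp h^\beta$ and $r_n=bA^{-1/4}$. In both tunings
$$\varrho/b=(nhb)^{-1/2}=O(A^{-1/2}),$$
so $\varrho=o(r_n)$. In the jump tuning this uses $(\delta/n)^{\beta/(2\beta+1)}\le\delta$, which holds because $a\le\beta$. Define
$$S_n=\int K(u)Z(u)Z(u)^Tp(y+hu)\,du,$$
$$\theta^\circ=S_n^{-1}\int K(u)Z(u)s(y+hu)p(y+hu)\,du.$$

**Lemma 5** *In each setting of Theorems 1–3,*
$$\hat\theta-\theta^\circ=(\gamma_nS_n)^{-1}\frac1{nh}\sum_{t>2n_0}K_tZ_t\psi(\varepsilon_t)+o_P(\varrho),\tag{9}$$
*and the right side is $O_P(\varrho)$.*

*Proof.* All sums run over $t>2n_0$. Put $e_t=(m-\hat m)(X_t)/\sigma(X_t)$, which is predictable, and $\Psi(x)=E\psi(\varepsilon+x)$. We first verify that
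$$\frac1{nh}\sum K_t|\Psi(e_t)|=o_P(\varrho),\qquad \frac1{nh}\sum K_t\min(1,|e_t|/b)=o_P(1),\qquad \tilde\theta-\theta^\circ=o_P(r_n).\tag{10}$$

For known $m$, the first two sums vanish. When $\chi$ is used, (6) and the truncation of $\hat m$ give $|e_t|\le\eta$ throughout the window, with probability tending to one. The first sum then vanishes by (4). In Theorem 2(ii) we have $|\Psi(x)|\le Cx^2$, and (7) suffices because $2\alpha>\beta$.

In the regular tuning, the other two claims follow from (6) and (7). In the jump tuning, call a cell bad if the bound of Lemma 4 fails there for a curve in use. The number of visits to a cell has second moment $O(n^2w^2)$. By the Cauchy–Schwarz inequality, the expected number of visits to bad cells is $o(nh)$. On the other cells $|e_t|\le CbA^{-1/3}$, with probability tending to one. This proves the second claim. Lemma 4 at the interpolation points gives $\tilde\theta-\theta^\circ=O_P(bA^{-1/3}+h^\beta)$, which proves the third.

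Now put $\Delta_t(\theta)=s(X_t)-\theta^TZ_t$. The argument of $\psi$ in (2) is $e^{\Delta_t(\theta)}(\varepsilon_t+e_t)$. For $X_t\in W$ we have $|\Delta_t(\theta^\circ)|\le C\varrho$. With probability tending to one, $|\Delta_t(\theta)|\le Cr_n$ on the whole ball.

Let $u(z)=z\psi'(z)$. By (8), $u$ has a fixed compact support, and
$$\|u\|_1\le C,\qquad \|u'\|_1\le C/b,\qquad Eu^2(\varepsilon)\le C/b.$$
Define
$$D_t=\sup_{|\Delta|\le Cr_n}\big|u\{e^\Delta(\varepsilon_t+e_t)\}-u(\varepsilon_t)\big|.$$
Bound the variation in $\Delta$ by the integral of the absolute derivative. Since $f$ is bounded, this yields
$$E(D_t\mid\text{past})\le C\{r_n/b+\min(1,|e_t|/b)\}.$$
By (10) and Lenglart's inequality, $(nh)^{-1}\sum K_tD_t=o_P(1)$. Since $nhb\to\infty$, Lemma 2 and the martingale variance bound give
$$\nabla\Gamma(\theta)=-\frac1{nh}\sum K_tZ_tZ_t^Tu(\varepsilon_t)+o_P(1)=-\gamma_nS_n+o_P(1),\tag{11}$$
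uniformly on the ball. The same bound on $D_t$ gives
$$\Gamma(\theta^\circ)=\frac1{nh}\sum K_tZ_t\psi(\varepsilon_t+e_t)+\frac1{nh}\sum K_tZ_t\Delta_t(\theta^\circ)u(\varepsilon_t)+o_P(\varrho).$$

In the second term, replacing $u(\varepsilon_t)$ by $\gamma_n$ costs $O_P\{\varrho(nhb)^{-1/2}\}$. What remains has mean zero by the definition of $\theta^\circ$, and is $o_P(\varrho)$ by Lemma 2.

For the first term, (8) implies
$$E\{\psi(\varepsilon+x)-\psi(\varepsilon)\}^2\le C\min(b,|x|).$$
By (10), replacing $\psi(\varepsilon_t+e_t)$ by $\psi(\varepsilon_t)$ changes that term by a predictable part of size $o_P(\varrho)$ and a martingale with predictable variation $o_P(\varrho^2)$. Hence
$$\Gamma(\theta^\circ)=\frac1{nh}\sum K_tZ_t\psi(\varepsilon_t)+o_P(\varrho)=O_P(\varrho).$$

By (11), the map $\theta\mapsto\theta+(\gamma_nS_n)^{-1}\Gamma(\theta)$ has Lipschitz constant $o_P(1)$ on the ball. It sends $\theta^\circ$ to within $o_P(r_n)$ of the centre. With probability tending to one it is therefore a contraction of the ball into itself. Its fixed point is $\hat\theta$, and (11) gives (9). ∎

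**The limit laws.** If $p$ is continuous at $y$, then $S_n\to p(y)S$, and
$$\theta^\circ-\theta_h=S_n^{-1}\int K(u)Z(u)\{s(y+hu)-\theta_h^TZ(u)\}\{p(y+hu)-p(y)\}\,du=o(\varrho).$$

In the jump tuning, the martingale $(nhb)^{-1/2}\sum K_tZ_t\psi(\varepsilon_t)$ has increments tending uniformly to zero. By Lemma 2, its predictable variation is $b^{-1}E\psi^2(\varepsilon)\,p(y)S^*+o_P(1)$. The martingale central limit theorem, with Lemmas 3 and 5, proves Theorems 1(b) and 3.

In the regular tuning, Lemmas 3 and 5 give
$$\sqrt{nh}\,(\hat\theta-\theta^\circ)=S_n^{-1}\frac1{\sqrt{nh}}\sum K_tZ_t\{\phi_j(\varepsilon_t)-E\phi_j(\varepsilon)\}+o_P(1)\tag{12}$$
for each fixed $j$, uniformly over the models with a given $L$. These classes increase with $L$. A diagonal choice of $j(n)\to\infty$ therefore preserves (12) for every $L$.

Let $I$ denote $I(0)$ or $I^*$, as appropriate. If $I=\infty$, the right side of (12) is $o_P(1)$. Otherwise take $g$ from Lemma 1. Then $E\phi_jg=1$, so
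$$E(\phi_j-E\phi_j-g/I)^2=\operatorname{Var}\phi_j-1/I\to0.$$
We may thus replace the centred $\phi_j$ in (12) by $g/I$. The martingale central limit theorem gives Theorem 1(a) and the first part of Theorem 2.

**Efficiency.** Suppose that $\mu_c=gf\,dz$ with $Eg^2=I^*$. On either side of $c$, the variable $\log|\varepsilon-c|$ has an absolutely continuous sub-density with finite location information. Dilations about $c$ are therefore differentiable in quadratic mean, with score $g$.

Put $a_t=(nh)^{-1/2}v(U_t)$, and let $\ell_t$ be the one-step likelihood ratio of $P_{n,v}$ to $P_{n,0}$. Then $\sqrt{\ell_t}-1$ equals $a_tg(\varepsilon_t)/2$ up to a remainder with conditional second moment $o(a_t^2)$. Its conditional mean is $-a_t^2I^*/8+o(a_t^2)$. By Lemma 2, $\sum a_t^2\to p(y)\int v^2$ in probability. Expanding the logarithm gives
$$\log\frac{dP_{n,v}}{dP_{n,0}}=\sum_{t\le n} a_tg(\varepsilon_t)-\tfrac12p(y)I^*\int v^2+o_P(1).\tag{13}$$
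The experiments are thus locally asymptotically normal, with squared norm $p(y)I^*\int v^2$.

Let $K^*$ be the first coordinate of $S^{-1}ZK$. Then
$$\sqrt{nh}\{\theta_{h,0}(v)-\theta_{h,0}(0)\}=\int K^*v.$$
This linear functional has squared norm $\int K^{*2}/\{p(y)I^*\}=\Omega_{00}/I^*$. The local asymptotic minimax theorem bounds the risk from below by that of a centred normal variable with this variance (van der Vaart and Wellner, 1996, Theorem 3.11.5). Finally, the first coordinate of (12) has limiting covariance $\int K^*v$ with (13). Le Cam's third lemma gives the limit under $P_{n,v}$. ∎

### Proof of Theorem 4

**Upper bounds.** We have $|\theta_0^\circ-s(y)|\le Ch^\beta$. For (a) and (c), apply Lemma 5 with $A=\min(C_n,\log n)$. The error is
$$O_P(A^{\beta/(2\beta+1)}\rho_n)=o_P(C_n\rho_n).$$
The first case of (b) follows from Lemma 5 in the regular tuning.

In the second case of (b), let $\check m(y)$ be the least squares polynomial estimate of degree $\lceil\alpha\rceil-1$ with bandwidth $n^{-1/(2\alpha+1)}$. As in (7), its error is $O_P(n^{-\alpha/(2\alpha+1)})$. Estimate $\sigma(y)$ by $\{\hat c_1(y)-\check m(y)\}/z_1$ and apply Lemma 4, which uses only one jump.

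**The base model.** Choose a constant $m_0$ such that $f$ is positive and continuous at $y-m_0$. All models below have $m\to m_0$ and $\sigma\to1$ uniformly. Their transition laws then converge to $f(\cdot-m_0)$ in total variation, uniformly in the starting point. So they have stationary versions with mixing coefficients at most $2^{-j}$. Their transition densities are bounded below on a fixed neighbourhood of $y$. Hence C3 holds for large $L$.

The stationary laws also converge to $f(\cdot-m_0)$. We may therefore give $Y_0$ this density, at a cost of $o(1)$ in every probability.

Fix $v\in C_c^\infty(-1,1)$ with $0\le v\le1$ and $v(0)=1$. For a small constant $\lambda>0$, we compare
$$\sigma_0=1\qquad\text{and}\qquad\sigma_1=1+\lambda\rho\,v\{(\cdot-y)/h\},\qquad\rho=h^\beta.$$
It suffices to find laws with these two volatilities, possibly mixed over $m$, whose total variation distance stays away from one.

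**Two-point bounds.** Take $m=m_0$ and $h=n^{-1/(\beta+1)}$. Since $\mu_0$ is a finite measure, the two transition laws differ by at most $C\lambda\rho$ in total variation on $W$. They agree elsewhere. Coupling step by step bounds the total distance by $C\lambda\rho nh=C\lambda$. This gives the lower bound $n^{-\beta/(\beta+1)}$. It proves (c), and (a) for $\alpha\ge\beta$.

For (b), also use the contiguous alternatives in (13), with $c=z_1$. If $\alpha\le\beta$ or $z_1=0$, take $h=n^{-1/(2\beta+1)}$. Otherwise take $h=n^{-1/(2\alpha+1)}$. In either case the perturbed functions lie in the required Hölder balls, and $s(y)$ moves by $(nh)^{-1/2}$. This proves (b).

**A prior for the rough mean.** It remains to prove (a) for $\alpha<\beta$. Put
$$w=n^{-1/(\alpha+1)},\qquad\delta=w^\alpha,\qquad h=(\delta/n)^{1/(2\beta+1)},\qquad q=\rho/\delta.$$
Then $\rho=\rho_n$, $nw\delta=1$ and $q^2h/w=1$. Also $q$ is a negative power of $n$.

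For integers $|i|\le h/w+1$, put $\xi_i(x)=(x-y)/w-i$. Let the $u_i=(u_{i1},u_{i2})$ be independent and uniform on $(-1,1)^2$, and set
$$m(x)=m_0+\delta\sum_i\zeta\{2\xi_i(x)\}\{u_{i1}+u_{i2}\xi_i(x)\}.$$
These functions lie in $H(\alpha,L)$ for large $L$. Let $B_i=\{\zeta(2\xi_i)>0\}$, and call $\{-1/2\le\xi_i<1/2\}$ its core. The cores are disjoint and cover $W$. Sets $B_i$ whose indices have the same parity are disjoint.

We pass from $\sigma_0$ to $\sigma_1$ in two steps, first on the even cores and then on the odd ones. The intermediate function need not be smooth, since it enters only through the triangle inequality.

Consider one step, from $\sigma$ to $\sigma'$. Both functions take values in $[1,1+\lambda\rho]$, and they differ only on cores of one parity. By convexity of total variation, we may fix the $u_i$ of the other parity. From now on $i$ runs over the parity being changed.

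**Reduction to uniform errors.** We use the classical layer-cake representation. Take the lower semicontinuous version of $f$. Count the component intervals $(e^-,e^+)$ of $\{f>x\}$, and integrate over $x>0$. This defines a measure $\Pi$ with
$$f(z)=\int1\{e^-<z<e^+\}\,\Pi(de^-,de^+).$$
Put $M=1+|e^-|+|e^+|$. The coarea formula gives
$$\int M^3\,d\Pi\le C\int(1+|z|^3)\,|Df|(dz)<\infty.\tag{14}$$

Generate $\varepsilon_t$ by drawing a label $(e_t^-,e_t^+)$ from the probability measure $(e^+-e^-)\,d\Pi$, and then a uniform point in that interval. We reveal the labels, which can only increase total variation.

Let $P$ and $Q$ be the mixture laws of these enlarged data under $\sigma$ and $\sigma'$. Let $Q_i$ be the law when only core $i$ is changed. The mixture likelihood factorises over the sets $B_i$. Up to a constant, its $i$th factor is
$$V_i(\sigma)=\operatorname{area}\mathcal K_i(\sigma)\prod_{t:X_t\in B_i}\sigma(X_t)^{-1}.$$
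Here $\mathcal K_i(\sigma)$ is the polygon of all $u_i\in(-1,1)^2$ such that
$$\sigma(X_t)e_t^-<Y_t-m(X_t)<\sigma(X_t)e_t^+\qquad\text{whenever }X_t\in B_i.$$
Put $R_i=V_i(\sigma')/V_i(\sigma)$. The likelihood ratios of $Q_i$ and $Q$ to $P$ are $R_i$ and $\prod_iR_i$.

**Lemma 6** *For large $n$,*
$$H_i^2:=\int\big(\sqrt{dP}-\sqrt{dQ_i}\big)^2\le C\lambda^2q^2,$$
*where $C$ does not depend on $i$, on $\lambda$, or on the fixed coefficients.*

*Proof.* Work under the joint law of the coefficients and the data, with volatility $\sigma$. Move the origin of the plane to the true $u_i$.

*Step 1: the change in area.* Each visit $t$ to $B_i$ defines a strip $\{x:\mathbf n_t\cdot x\in I_t\}$. Here $\mathbf n_t$ is the unit vector along $(1,\xi_i(X_t))$, and
$$I_t=\frac{\sigma(X_t)}{\delta\,\zeta\{2\xi_i(X_t)\}\,|(1,\xi_i(X_t))|}\,\big(\varepsilon_t-e_t^+,\ \varepsilon_t-e_t^-\big).$$
This interval contains $0$. Let $d_t$ be the distance from $0$ to its nearer end. Under $\sigma'$ the interval becomes
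$$g_t+\frac{\sigma'(X_t)}{\sigma(X_t)}I_t,\qquad |g_t|\le\lambda qM_t.$$
The bound on $g_t$ holds because $|\varepsilon_t|\le M_t$, and because the cut-off equals one wherever $\sigma'\ne\sigma$ in $B_i$.

The square contributes two more strips, which do not move. For these put $M=1$ and $g=0$. The polygon is the intersection of all the strips. For a vector $x$, let
$$\kappa(x)=\lambda\rho+\max_t\frac{|g_t-\mathbf n_t\cdot x|}{d_t},$$
where the maximum is over all strips. If $\kappa=\kappa(x)<1$, a comparison of endpoints gives
$$(1-\kappa)\mathcal K_i(\sigma)\subset\mathcal K_i(\sigma')-x\subset(1+\kappa)\mathcal K_i(\sigma).\tag{15}$$

Renumber the strips so that the ratios $s_j=d_j/M_j$ increase, with $s_3=\infty$ if there are only two. Put $\vartheta=|\det(\mathbf n_1,\mathbf n_2)|$. We try three translations.

- For $x=0$, we have $\kappa\le\lambda\rho+\lambda q/s_1$.
- For $x=g_1\mathbf n_1$, we have $\kappa\le\lambda\rho+2\lambda qM_1/s_2$.
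- If $\vartheta>0$, solve $\mathbf n_1\cdot x=g_1$ and $\mathbf n_2\cdot x=g_2$. Then $|x|\le(|g_1|+|g_2|)/\vartheta$, so $\kappa\le\lambda\rho+3\lambda qM_1M_2/(\vartheta s_3)$.

Thus some $x$ has $\kappa(x)\le\lambda\rho+\lambda q/r$, where
$$r=\max\Big\{s_1,\ \frac{s_2}{2M_1},\ \frac{\vartheta s_3}{3M_1M_2}\Big\}.$$
Let $N_i$ be the number of visits to $B_i$. By (15) and the definition of $V_i$,
$$\min\{1,(R_i-1)^2\}\le C\min\{1,(\lambda q/r)^2\}+C\lambda^2\rho^2(1+N_i)^2.\tag{16}$$

*Step 2: the lower tail of $r$.* We claim that
$$\Pr(r\le z)\le C(z^{5/2}+\delta z^2),\qquad0<z\le1/4.\tag{17}$$
If $r\le z$, then
$$d_1\le zM_1,\qquad d_2\le2zM_1M_2,$$
and in addition
$$d_3\le3\sqrt z\,M_1M_2M_3\qquad\text{or}\qquad\vartheta\le\sqrt z.$$

We take a union bound over ordered triples, respectively pairs, of distinct strips. Fix the selected strips, and condition on the coefficients and on the labels at the selected times. Successive conditioning in time then gives the following factors.

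- At a selected time $t$, the event $d_t\le D$ has conditional probability at most $C\delta D/(e_t^+-e_t^-)$. The denominator cancels against the law of the label.
- If $t-1$ is not selected, then $X_t$ has a bounded conditional density. The event $X_t\in B_i$ contributes $Cw$, and there are at most $n$ choices of $t$. The total factor is $Cnw\delta D=CD$.
- If $t-1$ is selected, then $t$ is determined by it. The total factor is at most $C\delta D$.

These bounds are uniform in the coefficients. On integrating over $u_i$, each selected strip of the square contributes a factor at most $D$.

The triples therefore contribute at most
$$Cz^{5/2}\int M^3d\Pi'\int M^2d\Pi'\int M\,d\Pi',$$
where $\Pi'$ is $\Pi$ plus a unit mass at $M=1$, added for the square. By (14) this is $O(z^{5/2})$.

For pairs, the two conditions on $d_1,d_2$ contribute $Cz^2$, and we also have $\vartheta\le\sqrt z$. This is impossible for the two strips of the square. Otherwise let $t$ be the last selected time. The condition confines $X_t$ to an interval of length $Cw\sqrt z$ determined by the other strip. This gives an extra factor $C\sqrt z$, unless the other strip comes from time $t-1$. In that case we already have an extra factor $\delta$. This proves (17).

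*Step 3: integration.* By (17), for large $n$,
$$E\min\{1,(\lambda q/r)^2\}=2\lambda^2q^2\int_{\lambda q}^\infty\frac{\Pr(r\le z)}{z^3}\,dz\le C\lambda^2q^2\Big(1+\delta\log\frac1{\lambda q}\Big)\le C\lambda^2q^2.$$
The bounded transition density gives $E(1+N_i)^2\le C(nw)^2=C\delta^{-2}$. Hence (16) yields
$$E_P\min\{1,(R_i-1)^2\}\le C\lambda^2q^2.$$
The same argument under $Q_i$ gives this bound for $1/R_i$. The lemma follows from
$$H_i^2=E_P(1-R_i^{1/2})_+^2+E_{Q_i}(1-R_i^{-1/2})_+^2.\qquad∎$$

The data from different sets $B_i$ are dependent. We combine the bounds by a stopping argument of the kind used for Hellinger processes (Jacod and Shiryaev, 2003).

**Lemma 7** *The total variation distance between $P$ and $Q$ is bounded by a universal function of $H=\sum_iH_i^2$ that tends to zero as $H\to0$.*

*Proof.* Let $R_i(t)$ be the ratio computed from the data up to time $t$. Under $P$, both $R_i(t)$ and $\sqrt{R_i(t)}$ are non-negative supermartingales in the filtration of the enlarged data. Also $H_i^2=2\{1-E\sqrt{R_i(n)}\}$.

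At time $t$, only the factor with $X_t\in B_i$ can change, and its index is predictable. Let $\ell_t$ be its multiplier, with $\ell_t=1$ if there is no such index. Put $h_t=1-E(\sqrt{\ell_t}\mid\text{past})\geq0$.

Let $T$ be the first time at which some $R_i(t)<1/4$, with $T=n$ if there is none. Optional stopping gives
$$E\{\sqrt{R_i(T)}-1\}^2\le2\{1-E\sqrt{R_i(T)}\}\le H_i^2.$$
Hence $P(T<n)\le4H$. Moreover,
$$\tfrac12H_i^2\ge1-E\sqrt{R_i(T)}=E\sum_{t\le T}\sqrt{R_i(t-1)}\,h_t1\{X_t\in B_i\}\ge\tfrac12E\sum_{t\le T}h_t1\{X_t\in B_i\}.$$
Summing over $i$ gives $E\sum_{t\le T}h_t\le H$. Since $E\{(\sqrt{\ell_t}-1)^2\mid\text{past}\}\le2h_t$, we obtain
$$E\sum_{t\le T}(\sqrt{\ell_t}-1)^2\le2H,\qquad E\Big|\sum_{t\le T}(\sqrt{\ell_t}-1)\Big|\le H+\sqrt{2H}.$$
For $|x-1|\le1/2$ we have $|\log x-(x-1)|\le(x-1)^2$. By Markov's inequality, $\prod_iR_i$ therefore tends to $1$ in $P$-probability as $H\to0$, at a universal rate. The total variation distance equals $E_P(1-\prod_iR_i)_+$, which proves the lemma. ∎

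There are $O(h/w)$ indices $i$, so Lemma 6 gives $H\le C\lambda^2q^2h/w=C\lambda^2$. By Lemma 7, a small enough $\lambda$ makes the distance in each of the two steps at most $1/4$. The mixtures with volatilities $\sigma_0$ and $\sigma_1$ are then within $1/2$ in total variation, while $\sigma_1(y)-\sigma_0(y)=\lambda\rho_n$. Therefore
$$\liminf_n\ \inf_{\hat\sigma}\ \sup_{\mathcal P}P\{|\hat\sigma-\sigma(y)|>\lambda\rho_n/3\}\ge\tfrac14,$$
which completes the proof of Theorem 4. ∎
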